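# A Sharp Computational Threshold for Bayesian Inference in Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data augmentation is the standard tool for Bayesian inference on the covariance matrix of random effects, both on the full data and on the subsets of a divide-and-conquer method. Its existing guarantees are qualitative, or fix the number of variance parameters, or assume that the model generated the data. We determine which degrees of imbalance in the design allow an unstructured covariance matrix of any dimension to be inferred efficiently from every data set. Suppose that the information matrices of the subjects agree up to a factor $K$. If $K<2$ and the number of subjects is at least proportional to the number of random effects, then a data augmentation algorithm has a spectral gap that is bounded below uniformly in the data, the dimension, and the power applied to the likelihood. Its worst-case convergence rate tends to $2(1-1/K)$, and conditional augmentation with Gaussian steps mixes in polynomial time. If $K>2$, then both algorithms can be exponentially slow, maximum likelihood estimation is NP-hard, and no algorithm samples the posterior distribution in polynomial time unless NP = RP.

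**Key words:** Brascamp–Lieb Inequality; Computational Complexity; Data Augmentation; Divide-and-Conquer; Geodesic Convexity; Spectral Gap; Unbalanced Design.

## 1 Introduction

The covariance matrix of the random effects is the difficult parameter in a linear mixed-effects model. Its likelihood is not log-concave, it can have several modes, and those modes often lie on the boundary of the parameter space. It is therefore unclear whether posterior computation remains feasible as the number $q$ of random effects grows. We show that the worst-case answer changes at a single point: when one subject can be twice as informative as another.

This question arises directly in distributed inference. Srivastava and Xu (2021) split the subjects into subsets, raise each subset likelihood to a power, sample by conditional augmentation, and combine the draws through a Wasserstein barycenter. Their Monte Carlo guarantee requires geometrically ergodic subset chains. They identify two open problems: a convergence theory for an unstructured covariance matrix under a powered likelihood, and priors and augmentation algorithms that work as $q\to\infty$. A powered likelihood treats every subject as if it had been observed many times with identical responses. Such data are atypical under the model, which is one reason to seek guarantees for arbitrary data.

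Earlier work falls into three groups. The first proves geometric ergodicity of Gibbs samplers by drift conditions (Román and Hobert, 2015; de la Cruz and Humeniy, 2026). These results allow general data but do not give rates that are uniform in the size of the problem. The second gives quantitative rates, for models with a fixed number of hyperparameters (Yang and Rosenthal, 2023; Ascolani and Zanella, 2024) or for log-concave targets (Ascolani et al., 2024). The third studies the likelihood surface. Gross et al. (2012) count critical points in variance component models and show that unbalanced layouts can be multimodal. Zwiernik et al. (2017) prove concavity on a data-dependent region that contains the maximizer with high probability under the model.

We give matching positive and negative results. Below the threshold, we bound the spectral gap for every data set with only $O(q)$ subjects, although there are $q(q+1)/2$ parameters. The bound is non-asymptotic and applies when the posterior distribution concentrates near singular matrices. Above the threshold, we prove hardness for all algorithms. To our knowledge, neither a dimension-free rate nor a complexity threshold was previously known for this model. The statement has the same form as the threshold for the hard-core model (Weitz, 2006; Sly, 2010), though the arguments are unrelated.

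The main tool is a variant of the inequality of Brascamp and Lieb (1976) on the cone of positive definite matrices. The negative log-likelihood is not convex along straight lines. For $K<2$, however, it is strongly convex along curves that lie between straight lines and the geodesics used in robust covariance estimation (Wiesel, 2012). These are geodesics of an $\alpha$-connection (Amari and Nagaoka, 2000). Our proof adapts the Bochner–Reilly method of Kolesnikov and Milman (2017); Bochner formulas for such connections appear in Opozda (2015). We then pass to a spectral gap through the Cramér–Rao inequality. Chen et al. (2022) obtain the analogous implication for augmentation by additive Gaussian noise.

## 2 Background on the marginal likelihood and the imbalance of a design

The response of subject $i$ is $X_i\beta+Z_ic_i+e_i$ for $i=1,\dots,n$, where $c_i\sim N_q(0,D)$ and $e_i\sim N(0,\sigma^2R_i)$ are independent. We assume that $Z_i$ has full column rank and that $R_i$ and $\sigma^2$ are known. We also treat $\beta$ as known until Corollary 4.2. The generalized least squares estimate $y_i$ of $c_i$ is then sufficient, and

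$$y_i\sim N_q(0,D+S_i),\qquad S_i=\sigma^2(Z_i^TR_i^{-1}Z_i)^{-1}.$$

The likelihood of $D\succeq0$ is

$$\ell(D)=\prod_{i=1}^n\det(D+S_i)^{-1/2}\exp\{-\tfrac12y_i^T(D+S_i)^{-1}y_i\}.\tag{1}$$

**Definition 2.1** *A design has imbalance at most $K$ if $S_0\preceq S_i\preceq KS_0$ for some $S_0\succ0$ and every $i$.*

For a random intercept with independent errors, the imbalance is the ratio of the largest to the smallest group size. We multiply every $y_i$ by $S_0^{-1/2}$ so that $S_0=I$, and write

$$\Sigma=I+D,\qquad\Omega=\Sigma^{-1}.$$

Given a prior $\pi$ and a power $\kappa\ge1$, our target is $\Pi_\kappa\propto\ell^\kappa\pi$. The full data posterior has $\kappa=1$. For a subset posterior, $n$ counts the subjects in the subset, and $\kappa n$ counts those in the full data. Define

$$N=\kappa n,\qquad M=\kappa\sum_{i=1}^n(1+|y_i|^2).$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

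## 3 Data augmentation with a powered likelihood

### 3.1 The imputation step

Srivastava and Xu (2021) impute one random effect per subject from its usual conditional distribution and apply the power only when updating the parameters. For $\kappa\neq1$, the two steps weight the interaction between parameters and random effects differently, so they are not conditionals of a common joint distribution. We use instead the sufficient statistics of $\kappa$ independent imputations, following the replication idea of Doucet et al. (2002).

Suppose that the ordinary imputation is $x\sim N_d(m,V)$. Draw independent $\bar x\sim N_d(m,V/\kappa)$ and $W\sim\text{Wishart}(\kappa-1,V)$, and return

$$s=\kappa\bar x,\qquad T=\kappa\bar x\bar x^T+W.\tag{2}$$

This is possible if $\kappa$ is an integer or $\kappa\ge d$, at a cost bounded independently of $\kappa$. A Gaussian integral shows that the Laplace transform of $(s,T)$ is the $\kappa$th power of that of $(x,xx^T)$. In both samplers below, a change of parameter tilts the law of $(x,xx^T)$ exponentially. It therefore tilts the law of $(s,T)$ in the same way, with the normalizing constant raised to the power $\kappa$. This makes both algorithms exact two-block Gibbs samplers for $\Pi_\kappa$.

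### 3.2 Two samplers

**Sampler A** moves the noise that all subjects share into the random effects, as proposed for $\kappa=1$ by Tak et al. (2020). Write $w_i\sim N(0,\Sigma)$ and $y_i\mid w_i\sim N(w_i,S_i-I)$.

(a) Obtain $T_i$ from (2) with $m_i=\Sigma(D+S_i)^{-1}y_i$ and $V_i=\Sigma-\Sigma(D+S_i)^{-1}\Sigma$. Set $T=\sum_iT_i$.

(b) Draw $\Omega$ from the density proportional to $\pi(\Omega)\det(\Omega)^{N/2}e^{-\operatorname{tr}(\Omega T)/2}$ on $0\prec\Omega\prec I$.

**Sampler B** is conditional augmentation (Meng and van Dyk, 1999; van Dyk, 2000) with a rectangular factor. Write $c_i=Lb_i$ with $b_i\sim N_\nu(0,I)$. The $\nu$ columns of $L$ have independent $N_q(0,\Psi)$ priors, so $D=LL^T$ has a $\text{Wishart}(\nu,\Psi)$ prior.

(a) Obtain $(s_i,T_i)$ from (2) with $m_i=L^T(D+S_i)^{-1}y_i$ and $V_i=(I+L^TS_i^{-1}L)^{-1}$.

(b) Draw $L$ from the Gaussian density proportional to

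$$\exp\Big[-\tfrac12\operatorname{tr}(L^T\Psi^{-1}L)+\sum_i\big\{y_i^TS_i^{-1}Ls_i-\tfrac12\operatorname{tr}(L^TS_i^{-1}LT_i)\big\}\Big].$$

Sampler B commutes with orthogonal transformations of $\mathbb R^\nu$, so its draws of $D$ form a Markov chain. Let $\rho_A$ and $\rho_B$ be the norms of the transition operators of the two $D$ chains on the mean-zero functions in $L^2(\Pi_\kappa)$. The spectral gaps are $1-\rho_A$ and $1-\rho_B$.

## 4 Theoretical properties

### 4.1 Convergence of the Markov chains when the imbalance is below two

We make the following assumptions.

1. $I\preceq S_i\preceq KI$ for every $i$.
2. The prior density of $\Omega$ on $0\prec\Omega\prec I$ is proportional to $\det(\Omega)^{-\gamma}\exp\{-g_1(\Omega)-g_2(\Omega^{-1})\}$, where $g_1$ and $g_2$ are smooth convex functions with positive semidefinite gradients.
3. The power $\kappa$ is allowed in (2), and $N>2\gamma+q$.

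No assumption is made about the responses. Assumption 2 includes the uniform prior on $\Omega$, with $\gamma=0$, and the flat prior on $D$, with $\gamma=q+1$. It also includes the $\text{Wishart}(\nu,\Psi)$ prior on $D$ for $\nu\ge q+1$, with

$$\gamma=\tfrac{\nu+q+1}2,\qquad g_1=-\tfrac{\nu-q-1}2\log\det(I-\Omega),\qquad g_2=\tfrac12\operatorname{tr}(\Psi^{-1}\Sigma).\tag{3}$$

The functions $g_1$ and $g_2$ are bounded below, so Assumption 3 makes $\Pi_\kappa$ proper.

**Theorem 4.1** *Suppose that Assumptions 1–3 hold with $K<2$.*

*(i) For all responses,*

$$\rho_A\le\frac{2(1-1/K)}{1-q/(2N-4\gamma)}.$$

*(ii) The numerator is optimal. For $q=\kappa=1$ and the uniform prior on $\Omega$, the supremum of $\rho_A$ over responses and designs tends to $2(1-1/K)$ as $n\to\infty$.*

*(iii) If the prior is (3) with $\nu\ge q+2$ and $N\ge\nu+q+1+2qK/(2-K)$, then for all responses*

$$\frac1{1-\rho_B}\le1+M\max(1,2\|\Psi\|).$$

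All proofs are in the supplementary materials. Part (i) bounds the Monte Carlo error of every square-integrable function of $D$. At stationarity, an average of $t$ draws has at most $(1+\rho_A)/(1-\rho_A)$ times the variance of an average of $t$ independent draws. For example, if $K=3/2$ and $N\ge2\gamma+5q$, then the effective sample size is at least $t/7$, whatever the dimension, the power, or the data.

The result extends to unknown fixed effects in the usual hierarchical form. This includes the case $X_i=Z_i$.

**Corollary 4.2** *Let $y_i\sim N_q(Bx_i,D+S_i)$, where the $x_i$ span $\mathbb R^p$ and $B$ has a flat prior. Suppose that Assumptions 1–3 hold with $g_2=0$ and $N>2\gamma+q+3p$. Then Sampler A, with $w_i\sim N(Bx_i,\Sigma)$ and a joint draw of $(B,\Omega)$, has rate at most*

$$\frac{2(1-1/K)}{1-(q+p)/(2N-4\gamma-4p)}.$$

### 4.2 The computational threshold

The bounds in Theorem 4.1 fail as soon as the imbalance exceeds two.

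**Theorem 4.3** *Fix $K>2$, $q=\kappa=1$, and a prior of the form (3). There are $c_0>0$ and data sets with arbitrarily large $n$, uniformly bounded responses, and imbalance at most $K$, for which $1-\rho_A\le e^{-c_0n}$ and $1-\rho_B\le e^{-c_0n}$.*

For $q=1$, numerical integration avoids this slow mixing. Our main theorem shows that there is no such remedy when $q$ grows.

**Theorem 4.4** *Fix $K\ge1$, suppose that Assumption 1 holds, and give $D$ the $\mathrm{Wishart}(q+2,I)$ prior.*

*(i) If $K\le2$, then every local maximum of $\ell$ on $D\succeq0$ is global.*

*(ii) If $K<2$, $\kappa$ is allowed in (2), and $N\ge9q/(2-K)$, then Sampler B, started from the prior, comes within $\epsilon$ of $\Pi_\kappa$ in total variation at a cost polynomial in $q$, $M$, and $\log(1/\epsilon)$. Moreover, for every $n$, a matrix $D$ with $\log\ell(D)\ge\max\log\ell-1$ can be found with probability at least $0.9$, at a cost polynomial in $q$, $n$, and $\max_i|y_i|$.*

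*(iii) If $K>2$, then finding such a matrix is NP-hard. Unless NP = RP, no randomized polynomial-time algorithm samples within $1/2$ of $\Pi_1$ in total variation. Both claims hold for rational inputs with $n\ge q^2$ and $|y_i|^2\le C_Kq$, where $C_K$ depends only on $K$.*

The cost in (ii) counts arithmetic operations and scalar normal and chi-squared draws. In (iii), a sampler returns its draw rounded to polynomially many digits. The responses in (iii) have the same order of magnitude as those generated by the model with bounded $D$.

The theorem also limits divide-and-conquer methods. Each hard instance splits into two subsets, with imbalances $1$ and $1+o(1)$. By (ii), both subset posterior distributions can be sampled in polynomial time at any polynomially bounded integer power. By (iii), unless NP = RP, no polynomial-time rule combines their draws into an accurate approximation of the full data posterior on all these instances.

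## 5 Discussion

The constant two has a statistical meaning. In Sampler A, the conditional variance of a random effect is at most a fraction $1-1/K$ of its prior variance. The update of the covariance matrix is quadratic in the random effects, which doubles this fraction. The chain is therefore guaranteed to contract when the data remove more than half of the uncertainty about each random effect.

This interpretation gives a second use of Theorem 4.1. If the prior imposes $D\succeq D_0\succ0$, replace $D$ by $D-D_0$ and $S_i$ by $S_i+D_0$. Every design with $S_i\preceq(K-1)D_0$ then has imbalance at most $K$ with $S_0=D_0$, however unequal its group sizes are. Sampler A becomes the ordinary centered Gibbs sampler.

Our results have several limits. The negative results concern the worst case, and many data sets with $K>2$ will be easy. The positive results assume a known $\sigma^2$ and full-rank $Z_i$, and they do not cover a Gaussian prior on a triangular factor. Some restriction on the fixed effects is necessary for unimodality, because seemingly unrelated regressions can be multimodal without any imbalance (Drton and Richardson, 2004). The complexity of sampling at $K=2$, or with $N$ much smaller than $q$, remains open.

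## Supplementary Materials

### S.1 A variance inequality on positive definite matrices

For $\Omega\succ0$ and symmetric $v$, write $h=\Omega^{-1/2}v\Omega^{-1/2}$. For $\theta\in[0,1]$ and a smooth function $U$, define

$$H_\theta U(v)=d^2U(v,v)+\theta\,dU(v\Omega^{-1}v).$$

Direct differentiation gives, for $g_1$ and $g_2$ as in Assumption 2,

$$H_\theta(-\log\det)(v)=(1-\theta)\|h\|_F^2,\qquad H_\theta g_1(v)\ge d^2g_1(v,v)\ge0,\tag{4}$$

$$H_\theta\{g_2(\Omega^{-1})\}(v)\ge(2-\theta)\operatorname{tr}\{\nabla g_2(\Sigma)\,\Sigma^{1/2}h^2\Sigma^{1/2}\}\ge0.\tag{5}$$

**Lemma S.1** *Let $\mathcal O$ be an open convex set of positive definite $q\times q$ matrices. Suppose that it carries a smooth strictly convex function $\zeta$ with compact sublevel sets and $H_\theta\zeta\ge0$. Let $\Pi\propto e^{-U}d\Omega$ be a probability measure on $\mathcal O$, with $U$ smooth and*

$$\mathcal H(v):=H_\theta U(v)-\tfrac q4\|h\|_F^2>0\quad\text{for }v\neq0.$$

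*If $f$ is bounded and smooth and $df(v)^2\le F(\Omega)\mathcal H(v)$ for all $\Omega$ and $v$, then $\operatorname{var}_\Pi f\le E_\Pi F$.*

*Proof.* It suffices to prove the inequality for $\Pi$ conditioned on the smooth bounded domain $\{\zeta<r\}$, and then let $r\to\infty$. For a vector field $v$, write $v'$ for its derivative and set $\operatorname{div}_Uv=\operatorname{div}v-dU(v)$. The uniformly elliptic Neumann problem

$$v=\Omega(\nabla\varphi)\Omega,\qquad\operatorname{div}_Uv=f-Ef,\qquad d\zeta(v)=0\text{ on }\{\zeta=r\}$$

has a solution $\varphi$ that is smooth up to the boundary.

Define the operator $\mathcal A(x)=(x\Omega^{-1}v+v\Omega^{-1}x)/2$ on symmetric matrices, and write $\operatorname{Tr}$ for traces of such operators. The eigenvalues of $\mathcal A$ are $(h_j+h_l)/2$ for $j\le l$, where the $h_j$ are the eigenvalues of $h$. Hence

$$\operatorname{Tr}\mathcal A^2=\tfrac14\{(q+2)\|h\|_F^2+(\operatorname{tr}h)^2\}.$$

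The product rule gives

$$\operatorname{div}_U\{v'[v]-(\operatorname{div}_Uv)v\}=\operatorname{Tr}(v'^2)+d^2U(v,v)-(\operatorname{div}_Uv)^2,$$

$$\operatorname{div}_U(v\Omega^{-1}v)=2\operatorname{Tr}(\mathcal Av')-\tfrac12\{\|h\|_F^2+(\operatorname{tr}h)^2\}-dU(v\Omega^{-1}v).$$

The second identity uses that $x\mapsto PxP^T$ has trace $\{\operatorname{tr}(P^2)+(\operatorname{tr}P)^2\}/2$. For the vector field $\xi=v'[v]-\theta v\Omega^{-1}v-(\operatorname{div}_Uv)v$, we obtain

$$\begin{aligned}\operatorname{div}_U\xi+(\operatorname{div}_Uv)^2={}&\operatorname{Tr}\{(v'-\theta\mathcal A)^2\}+H_\theta U(v)-\tfrac{\theta^2q}4\|h\|_F^2\\&+\tfrac{\theta(1-\theta)}2\|h\|_F^2+\tfrac{\theta(2-\theta)}4(\operatorname{tr}h)^2.\end{aligned}\tag{6}$$

Now $v'[x]=2\mathcal A(x)+\Omega\,\nabla^2\varphi[x]\,\Omega$. Both summands are self-adjoint for the inner product $\operatorname{tr}(\Omega^{-1}x\Omega^{-1}\tilde x)$. The first term on the right of (6) is therefore nonnegative, and the whole right side is at least $\mathcal H(v)$.

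On the boundary, $v$ is tangent, so differentiating $d\zeta(v)=0$ along $v$ gives $d\zeta(v'[v])=-d^2\zeta(v,v)$. Thus $d\zeta(\xi)=-H_\theta\zeta(v)\le0$ there, and $E\operatorname{div}_U\xi\le0$ by the divergence theorem. Integrating (6) yields $E\mathcal H(v)\le\operatorname{var}f$. Finally, integration by parts gives

$$\operatorname{var}f=-E\,df(v)\le(EF)^{1/2}\{E\mathcal H(v)\}^{1/2}\le(EF)^{1/2}(\operatorname{var}f)^{1/2}.\qquad\blacksquare$$

By (4), the lemma applies on $0\prec\Omega\prec I$ with $\zeta=-\log\det\Omega-\log\det(I-\Omega)$.

**Lemma S.2** *In the setting of Lemma S.1, let the imputed variable $z$ given $\Omega$ follow a smoothly parametrized regular exponential family, with Fisher information $\mathcal I(v)\le C\mathcal H(v)$. Then the data augmentation chain has rate at most $C/(1+C)$.*

*Proof.* The rate is the supremum of $\operatorname{var}E\{\phi(z)\mid\Omega\}/\operatorname{var}\phi(z)$ over $\phi$ (Liu et al., 1994), and bounded $\phi$ suffice by density. Set $f=E(\phi\mid\Omega)$. The Cramér–Rao inequality gives $df(v)^2\le\operatorname{var}(\phi\mid\Omega)\,\mathcal I(v)$. By Lemma S.1,

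$$\operatorname{var}f\le C\,E\operatorname{var}(\phi\mid\Omega)=C(\operatorname{var}\phi-\operatorname{var}f).\qquad\blacksquare$$

### S.2 Proof of Theorem 4.1

*Part (i).* Up to a constant, the negative log-density of $\Omega$ is

$$U=-(N/2-\gamma)\log\det\Omega+g_1(\Omega)+g_2(\Omega^{-1})+G(\Omega),$$

where $G=-\kappa\sum_i\log Ee^{-w^T\Omega w/2}$ and the $i$th expectation is over $w\sim N(y_i,S_i-I)$. If $\mathcal I$ is the Fisher information of $T$ given $\Omega$, then

$$dG(v)=\tfrac12E\{\operatorname{tr}(vT)\mid\Omega\},\qquad-d^2G(v,v)=\tfrac14\operatorname{var}\{\operatorname{tr}(vT)\mid\Omega\}=\mathcal I(v).$$

Since $D+S_i\preceq K\Sigma$, we have $V_i\preceq(1-1/K)\Sigma$. The Gaussian Poincaré inequality gives

$$\operatorname{var}(w_i^Tvw_i\mid\Omega)\le4E(w_i^TvV_ivw_i\mid\Omega)\le4(1-1/K)E(w_i^Tv\Omega^{-1}vw_i\mid\Omega).$$

Multiply by $\kappa/4$ and sum over $i$. With $\theta_0=2(1-1/K)$, this gives

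$$\mathcal I(v)\le\theta_0\,dG(v\Omega^{-1}v).\tag{7}$$

If $K=1$, then $T$ is constant and $\rho_A=0$. Otherwise, (7) implies $H_\theta G\ge(\theta/\theta_0-1)\mathcal I$. Together with (4) and (5),

$$\mathcal H(v)\ge\{(N/2-\gamma)(1-\theta)-q/4\}\|h\|_F^2+(\theta/\theta_0-1)\mathcal I(v).$$

Put $\theta_1=1-q/(2N-4\gamma)$. The claim is trivial if $\theta_0\ge\theta_1$. For $\theta_0<\theta<\theta_1$, the coefficient of $\|h\|_F^2$ is positive, and Lemma S.2 with $C=\theta_0/(\theta-\theta_0)$ gives $\rho_A\le\theta_0/\theta$. Let $\theta\uparrow\theta_1$.

*Part (ii).* Assume $e:=K-1>0$. Fix $\omega_0\in(0,1)$ and put $c=(1+e\omega_0)^2/\omega_0$. Take $(y_1,S_1)=(\sqrt{nc},K)$ and $(y_i,S_i)=(0,1)$ for $i>1$. Then

$$U(\omega)=\tfrac n2u(\omega)+\tfrac12\log(1+e\omega),\qquad u(\omega)=-\log\omega+\frac{c\omega}{1+e\omega}.$$

The zeros of $u'$ are $\omega_0$ and $1/(e^2\omega_0)>1$. Thus $\omega_0$ is the unique minimizer on $(0,1]$, and $u''(\omega_0)=(1-r)/\omega_0^2$ with $r=2e\omega_0/(1+e\omega_0)<1$. Laplace's method gives

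$$E\operatorname{var}(T/2\mid\omega)=-EG''\sim\frac{nr}{2\omega_0^2},\qquad\operatorname{var}E(T/2\mid\omega)=\operatorname{var}G'\sim\frac{nr^2}{2\omega_0^2(1-r)}.$$

The test function $\phi=T$ shows that $\liminf\rho_A\ge r$. As $\omega_0\uparrow1$, we have $r\to2(1-1/K)$. Part (i) gives the matching upper bound.

*Part (iii).* Take $\theta=(1+\theta_0)/2$, so that $H_\theta G\ge0$ and $1-\theta=(2-K)/(2K)$. The condition on $N$ gives $(N/2-\gamma)(1-\theta)-q/4\ge1/4$. Work in an eigenbasis of $D$, with eigenvalues $d_j$. Using $(\nu-q-1)/2\ge1/2$ in (3)–(5),

$$\begin{aligned}\mathcal H(v)&\ge\sum_{j,l}h_{jl}^2\Big\{\frac14+\frac1{2d_jd_l}+\frac{2+d_j+d_l}{4\|\Psi\|}\Big\}\\&\ge\sum_{j,l}h_{jl}^2\Big\{\frac1{d_j+d_l}+\frac{2+d_j+d_l}{4\|\Psi\|}\Big\}.\end{aligned}\tag{8}$$

We next bound the Fisher information of the imputation in a direction $\dot L$. Put $u_i=(D+S_i)^{-1}y_i$ and $b_i=m_i+\xi_i$. Up to a constant, the score of one imputation is

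$$\xi_i^T(\dot L^Tu_i-L^TS_i^{-1}\dot Lm_i)-\xi_i^TL^TS_i^{-1}\dot L\xi_i.$$

The two terms are uncorrelated. Since $V_i\preceq I$ and $\|V_i^{1/2}L^TS_i^{-1}\|\le1$, the variance is at most $2\|\dot L\|_F^2(|u_i|^2+|m_i|^2+1)$. Also $|u_i|^2+|m_i|^2=u_i^T\Sigma u_i\le|y_i|^2$. The total information is therefore at most $2M\|\dot L\|_F^2$.

The direction $v$ corresponds to $\dot D=-\Sigma^{1/2}h\Sigma^{1/2}$. It is induced by $\dot L=AL$, where $A$ is the symmetric solution of $AD+DA=\dot D$. For this choice,

$$\begin{aligned}2\|\dot L\|_F^2&=\sum_{j,l}h_{jl}^2\frac{(1+d_j)(1+d_l)}{d_j+d_l}\\&\le\sum_{j,l}h_{jl}^2\Big\{\frac1{d_j+d_l}+\frac{2+d_j+d_l}2\Big\}\le\max(1,2\|\Psi\|)\,\mathcal H(v),\end{aligned}$$

where the last step uses (8).

Both conditional expectation operators of Sampler B preserve invariance under orthogonal transformations of $\mathbb R^\nu$, and the invariant functions of $L$ are the functions of $D$. The proof of Lemma S.2 thus applies to invariant $\phi$, with the Cramér–Rao inequality used in the direction $\dot L$. It gives the claim with $C=M\max(1,2\|\Psi\|)$. ∎

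### S.3 Proof of Corollary 4.2

We absorb the mean into a larger precision matrix, a device used by Hosseini and Sra (2015). For an auxiliary $p\times p$ matrix $\Xi\succ0$, set

$$\tilde\Omega=\begin{pmatrix}\Omega&-\Omega B\\-B^T\Omega&\Xi+B^T\Omega B\end{pmatrix},\qquad\tilde w_i=\begin{pmatrix}w_i\\x_i\end{pmatrix}.$$

Then $\det\tilde\Omega=\det\Omega\det\Xi$, $d\tilde\Omega=\det(\Omega)^p\,d\Omega\,dB\,d\Xi$, and

$$\tilde w_i^T\tilde\Omega\tilde w_i=(w_i-Bx_i)^T\Omega(w_i-Bx_i)+x_i^T\Xi x_i.$$

Give $\tilde\Omega$ the prior $\det(\tilde\Omega)^{-\gamma-p}e^{-g_1(\Omega)}$. The resulting chain consists of the chain in the corollary and independent Wishart draws of $\Xi$. Its target is proper, because integrating out $B$ contributes at most a constant times $\det(\Omega)^{-p/2}$.

The conditional covariance of $\tilde w_i$ is at most $(1-1/K)\operatorname{diag}(\Omega^{-1},0)\preceq(1-1/K)\tilde\Omega^{-1}$, so (7) holds. As a function of $\tilde\Omega$, $g_1$ is convex with a positive semidefinite gradient. Lemma S.1 applies with $\zeta=-\log\det\tilde\Omega-\log\det(I-\Omega)+\operatorname{tr}\tilde\Omega$. The proof of Theorem 4.1(i) now gives the result, with $(q+p,\gamma+p)$ in place of $(q,\gamma)$. ∎

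### S.4 A likelihood with two modes and the proof of Theorem 4.3

Given $K>2$, fix a rational $K'\in(2,K)$ and put $e=K'-1>1$. Choose $\eta$, the reciprocal of an integer, with $1+\eta<e^2$. For $x\ge0$, define

$$\psi(x)=\log(1+x)+\eta\log(K'+x)+\frac c{K'+x}.$$

**Lemma S.3** *There are $c,x_1,c_1>0$ such that $\psi(x_1)=\psi(0)$ and $\psi(x)-\psi(0)\ge c_1\min\{x^2,(x-x_1)^2,1\}$ for all $x\ge0$.*

*Proof.* With $t=1+x$, the derivative $\psi'(x)$ has the sign of $(1+\eta)t^2+(2e+\eta e-c)t+e^2$. At some $c_->0$, this quadratic has the double root $e/\sqrt{1+\eta}>1$. As $c$ increases, the roots separate, and the smaller one reaches $1$ at some $c_+$. Let $1+x_1$ be the larger root.

At $c_-$, the function $\psi$ is increasing, so $\psi(x_1)>\psi(0)$. At $c_+$, it decreases on $[0,x_1]$, so $\psi(x_1)<\psi(0)$. Equality therefore holds at some $c\in(c_-,c_+)$. For this $c$, the only local minima are $0$ and $x_1$, with $\psi'(0)>0$ and $\psi''(x_1)>0$. The bound follows because $\psi(x)\to\infty$ as $x\to\infty$. ∎

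The difference $\psi(x_1)-\psi(0)$ has a strictly negative derivative in $c$, so $c$ and $x_1$ can be computed by bisection.

*Proof of Theorem 4.3.* Take $n_0$ subjects with $(y_i,S_i)=(0,1)$ and $\eta n_0$ subjects with $(y_i,S_i)=(\sqrt{c/\eta},K')$. Then $\ell(D)=\exp\{-n_0\psi(D)/2\}$. Small fixed neighborhoods of $0$ and $x_1$ each have posterior mass $e^{-o(n)}$, and the complement of their union has exponentially small mass. In particular, $f=1(D>x_1/2)$ has variance $e^{-o(n)}$.

In either sampler, the imputed variable $z$ distinguishes the two neighborhoods with exponentially small error. In Sampler A, $T/n_0$ concentrates around a strictly increasing function of $D$. In Sampler B, the norm of the average of $b_i$ over the second group concentrates around $\sqrt{cD/\eta}/(D+K')$, which vanishes at $0$ but not at $x_1$. Hence $E\operatorname{var}(f\mid z)$ is exponentially small. The spectral gap is at most $E\operatorname{var}(f\mid z)/\operatorname{var}f$. ∎

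### S.5 Proof of Theorem 4.4

*Part (i).* Inequality (7) holds for all $0\prec\Omega\preceq I$, and $\theta_0\le1$. With (4), it gives $H_1(-\log\ell)\ge0$. The curve

$$\Omega_t=\Omega_0^{1/2}(\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2})^t\,\Omega_0^{1/2}$$

satisfies $\ddot\Omega_t=\dot\Omega_t\Omega_t^{-1}\dot\Omega_t$ and $\Omega_t\preceq(1-t)\Omega_0+t\Omega_1\preceq I$. Thus any two parameter values are joined by a feasible curve along which $-\log\ell$ is convex.

*Part (ii).* The condition on $N$ implies that of Theorem 4.1(iii), so $1-\rho_B\ge1/(1+2M)$. From (1), $\ell\le1$ and $\ell^{-\kappa}\le e^{M/2}(2+\operatorname{tr}D)^{Nq/2}$. Under the prior, $\operatorname{tr}D$ is chi-squared with $q(q+2)$ degrees of freedom. Therefore

$$\log\{1+\chi^2(\pi\,\|\,\Pi_\kappa)\}=\log(E_\pi\ell^\kappa\,E_\pi\ell^{-\kappa})\le M/2+O\{Nq\log(Nq)\}.$$

After $t$ iterations, the total variation distance is at most $\rho_B^t\,\chi^2(\pi\,\|\,\Pi_\kappa)^{1/2}$. This proves the sampling claim, since $N\le M$.

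For maximization, let $M_1=\sum_i(1+|y_i|^2)$. A maximizer $\hat D$ exists because $\ell$ vanishes at infinity. Suppose that $\lambda=\|\hat D\|>0$, with unit eigenvector $u$, and put $P_i=(\hat D+S_i)^{-1}$. The identity $\lambda P_iu=u-P_iS_iu$ gives $|P_iu|\le3/\lambda$. Stationarity in the direction $uu^T$ gives

$$\frac n{\lambda+2}\le\sum_iu^TP_iu=\sum_i(u^TP_iy_i)^2\le\frac{9M_1}{\lambda^2}.$$

Hence $\|\hat D\|=O(M_1)$.

The function $\log\ell$ is $(qM_1/2)$-Lipschitz in operator norm. It is thus within $1/2$ of its maximum on $\mathcal B=\{D:I\preceq2qM_1(D-\hat D)\preceq2I\}$. The explicit Wishart density shows that $-\log\pi(\mathcal B)$ is bounded by a polynomial in $q$ and $M_1$. Since

$$\Pi_\kappa(\log\ell<\max\log\ell-1)\le e^{-\kappa/2}/\pi(\mathcal B),$$

it suffices to sample with a polynomially large integer $\kappa$.

*Part (iii).* We reduce from maximum cut in simple graphs, which is NP-hard (Garey et al., 1976). Consider a graph on $q$ vertices with nonempty edge set $\mathcal E$. By adding isolated vertices, we may assume that $q$ is large. Use the constants of Section S.4; all implied constants below depend only on these.

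*The data.* Let $u_1,\dots,u_q$ be the coordinate vectors, and define

$$\delta=q^{-4},\qquad A_{ab}=u_au_b^T+u_bu_a^T,\qquad\alpha_\pm=\frac12\Big(\frac1{K'}\pm\frac1{K'+x_1}\Big),$$

$$\lambda=c(3\alpha_+^2+\alpha_-^2)-\eta\alpha_+.$$

Choose rational numbers $t_j$ such that

$$c_j:=\eta t_j^2/q=c-\delta^2\lambda\deg(j)/|\mathcal E|+O(\delta^3).$$

For each edge $ab$, each sign, and each vertex $j$, include $q^{16}$ subjects with $y_i=t_ju_j$ and $S_i=K'I\pm\delta A_{ab}$. Add $n_0=2q^{17}|\mathcal E|/\eta$ subjects with $y_i=0$ and $S_i=I$. The input has polynomial size and satisfies $I\preceq S_i\preceq KI$ and $|y_i|^2=O(q)$.

*The likelihood.* Write $-2\log\ell=n_0\Phi$ and $P=(D+K'I)^{-1}$. Expand the inverses and log-determinants in $\delta$. Odd powers cancel between the two signs, so uniformly in $D\succeq0$,

$$\Phi(D)=\operatorname{tr}\psi(D)+\delta^2\Phi_1(D)+O(q\delta^3),\tag{9}$$

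where

$$\Phi_1(D)=\frac1{|\mathcal E|}\sum_{ab\in\mathcal E}\Big\{c\operatorname{tr}(P^2A_{ab}PA_{ab})-\frac\eta2\operatorname{tr}(PA_{ab}PA_{ab})-\lambda(P_{aa}+P_{bb})\Big\}.$$

Each $A_{ab}$ has rank two and norm one. Hence $\Phi_1$ is $O(1)$ and is $O(1)$-Lipschitz in operator norm.

By Lemma S.3, the minimizers of $\operatorname{tr}\psi$ are the matrices $D_R=x_1(I-R)/2$ with $R$ symmetric and $R^2=I$. For these matrices, $P=\alpha_+I+\alpha_-R$ and $P^2=(\alpha_+^2+\alpha_-^2)I+2\alpha_+\alpha_-R$. We also have

$$\operatorname{tr}(RA_{ab}^2)=R_{aa}+R_{bb},\qquad\operatorname{tr}(RA_{ab}RA_{ab})=2(R_{aa}R_{bb}+R_{ab}^2).$$

The choice of $\lambda$ cancels the terms that are linear in $R$, leaving

$$\Phi_1(D_R)=\text{constant}+\frac{\alpha_-^2(4c\alpha_+-\eta)}{|\mathcal E|}\sum_{ab\in\mathcal E}(R_{aa}R_{bb}+R_{ab}^2).\tag{10}$$

The coefficient is positive, because $\psi'(x_1)=0$ implies $c\alpha_+>c/(K'+x_1)>\eta$.

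*Recovering a maximum cut.* Let $R_*$ be the diagonal sign matrix of a maximum cut, of size $m_*$, and put $D_*=D_{R_*}$. The sum in (10) equals $|\mathcal E|-2m_*$ at $R_*$. Define

$$\mathcal G=\{D\succeq0:\Phi(D)\le\Phi(D_*)+q\delta^3\}.$$

If $D\in\mathcal G$, then (9) gives $\operatorname{tr}\psi(D)-q\psi(0)=O(\delta^2)$. By Lemma S.3, rounding the eigenvalues of $D$ to $\{0,x_1\}$ produces a matrix $D_R$ with $\|D-D_R\|=O(\delta)$. Using (9) again, $\Phi_1(D_R)\le\Phi_1(D_*)+O(q\delta)$. Let $z_a$ be $1-2D_{aa}/x_1$ truncated to $[-1,1]$, so that $z_a=R_{aa}+O(\delta)$. By (10),

$$\sum_{ab\in\mathcal E}z_az_b\le|\mathcal E|-2m_*+O(1/q).$$

The left side is affine in each coordinate, so the coordinates can be moved to $\pm1$ one at a time without increasing it. Its value at a sign vector is $|\mathcal E|$ minus twice the size of the corresponding cut. The resulting cut is therefore maximum. This procedure takes polynomial time and tolerates errors of order $\delta$ in $x_1$ and the diagonal of $D$.

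*Conclusion.* Every $D$ with $\log\ell(D)\ge\max\log\ell-1$ belongs to $\mathcal G$, since $2/n_0\le q\delta^3$. This proves NP-hardness of likelihood maximization.

For sampling, let $\mathcal B=\{D:\delta^4I\preceq D-D_*\preceq2\delta^4I\}$. The function $\Phi$ is $O(q)$-Lipschitz, so $\Phi\le\Phi(D_*)+q\delta^3/2$ on $\mathcal B$. Both the volume of $\mathcal B$ and the prior density on it are at least $\exp\{-O(q^2\log q)\}$. Since $n_0q\delta^3\ge q^6$,

$$\Pi_1(\mathcal G^c)\le\frac{\exp(-n_0q\delta^3/4)}{\pi(\mathcal B)}\longrightarrow0.$$

A sampler within $1/2$ of $\Pi_1$ in total variation thus finds a maximum cut with probability at least $1/3$ for large $q$. The size of a cut can be checked, so a polynomial-time sampler would imply NP = RP. ∎
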